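# The Optimal Combination of Gradient and Newton Directions for Strongly Convex Functions with Bounded Hessian Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained in the worst case by combining gradients with Newton directions. The objective is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and any two of its Hessians differ by at most $\delta\le L$. Put $\kappa=L/\mu$ and $\rho=\delta/\mu$, and suppose that $\rho$ exceeds an absolute constant. For deterministic methods in unrestricted dimension, the number of gradients and Newton directions needed to reach a small relative error $\varepsilon$ is
$$\Theta\big(\min\{\kappa^{1/2},\ \kappa^{1/4}\rho^{3/4},\ \rho^2\}\ln(1/\varepsilon)\big).$$
The first term is the complexity with gradients alone, and the last is the complexity with Newton directions alone. A combination is therefore faster than every such method based on one direction when $\rho^3\ll\kappa\ll\rho^5$. The middle term is attained by a new monotone, superlinearly convergent algorithm. We also obtain the full trade-off between the numbers of gradients and Newton directions.

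**Keywords:** Unconstrained optimization; Gradient method; Newton method; Combined methods; Oracle complexity; Superlinear convergence

**AMS Subject Classifications:** 90C25; 90C60; 49M15; 65K05

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
where $f\in C^2$ has gradient $g(x)$ and Hessian $H(x)$. We assume that, for all $x$ and $y$,
$$\mu I\preceq H(x)\preceq LI,\qquad \|H(x)-H(y)\|\le\delta, \tag{2}$$
where $0<\mu\le\delta\le L$. A typical example is an ill-conditioned quadratic plus a nonlinear term of moderate curvature. We write $\kappa=L/\mu$ and $\rho=\delta/\mu$, and denote the Newton direction by $N(x)=-H(x)^{-1}g(x)$.

The directions $-g(x)$ and $N(x)$ have different weaknesses. The first suffers from ill-conditioning and the second from variation of the Hessian. This has led many authors to combine them. Shi [14] mixed the anti-gradient with Newton and quasi-Newton directions. Taheri, Mammadov and Seifollahi [15] let the last decrease of $f$ determine the weights. They proved global convergence and, under further hypotheses, superlinear convergence. In their experiments the combination usually needs fewer iterations than either component. Their theorems, however, show only that it inherits a good property from each. This leaves open whether a combination can have a better global complexity than *both* components, and what the best combination is.

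Complexity theory has mostly treated the components separately, or has allowed other information. Cartis, Gould and Toint [5] showed that steepest descent and Newton's method can be equally slow on nonconvex problems. Karimireddy, Stich and Jaggi [7] and Shea and Schmidt [13] gave global linear rates for Newton's method with step lengths. Knyazev and Lashuk [8] showed that, with a varying preconditioner, conjugate gradients may be no faster than preconditioned steepest descent. Arjevani, Shamir and Shiff [4] and Chen et al. [6] bounded the complexity of methods that receive a whole exact or inexact Hessian matrix. Trade-offs between gradients and whole Hessians are studied in [1, 17], and Tupitsa [16] treats gradients with Hessian-vector products. To our knowledge, the complexity of methods that receive $g(x)$ and $N(x)$ has not been determined.

In this paper we determine it under (2), for deterministic methods in unrestricted dimension and for $\rho$ above an absolute constant. With $T$ gradients and $S$ Newton directions, the best achievable relative error lies between $ce^{-C\Phi}$ and $Ce^{-c\Phi}$, where $c,C>0$ are absolute constants and
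$$\Phi=\Phi(T,S)=\frac{T}{\kappa^{1/2}}+\frac{\sqrt{TS}}{\kappa^{1/4}\rho^{3/4}}+\frac{S}{\rho^{2}}. \tag{3}$$
The outer terms are the classical rates of the accelerated gradient method and the damped Newton method. The middle term is available only when both directions are used. For example, if $\kappa=\rho^4$, either direction alone needs order $\kappa^{1/2}$ calls per digit of accuracy, whereas the best combination needs order $\kappa^{7/16}$.

The lower bound allows arbitrary memory, momentum, line searches, and quasi-Newton updates built from gradients. It thus covers the gradient–Newton and gradient–BFGS combinations of [15]. As in those methods, the Hessian enters only through $N(x)$. This restriction matters: a method that may factorize $H(x_0)+\delta I$ and reuse it as a preconditioner needs only $O(\sqrt\rho\ln(1/\varepsilon))$ iterations, by (4) below.

Section 2 defines the class of methods and collects basic estimates. Section 3 presents the algorithm, and Sections 4 and 5 prove its global and superlinear rates. Section 6 proves the lower bound, and Section 7 concludes.

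## 2. Preliminaries

Let $x^*$ be the minimizer in (1) and let $f^*=f(x^*)$. We take $x_0=0$ as the starting point. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Definition 2.1:** A *$(T,S)$-method* is a deterministic algorithm, defined in every dimension, that knows $\mu$, $L$ and $\delta$. At adaptively chosen points it requests at most $T$ gradients, at most $S$ Newton directions and at most $Z$ function values. The bound $Z$ is arbitrary but independent of $n$ and $f$. The method then returns a point $\hat x$. We put
$$\mathcal E(T,S)=\inf_{\text{methods}}\ \sup_{n,\,f}\ \frac{f(\hat x)-f^*}{f(0)-f^*},$$
where $f$ ranges over the functions satisfying (2) with $f(0)>f^*$.

We use the following form of the rate of Nesterov's accelerated gradient method [11, Section 2.2].

**Theorem 2.2:** *Let $\psi$ be $\mu'$-strongly convex with an $L'$-Lipschitz gradient. Starting from $z$, the accelerated gradient method uses $k$ gradients to produce a point $z'$ with*
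$$\psi(z')-\min\psi\le 2e^{-k\sqrt{\mu'/L'}}\,\big(\psi(z)-\min\psi\big).$$

For the analysis, set $G=H(0)+\delta I$ and $\gamma=3\rho$. Write $\|u\|_G^2=u^TGu$ and $\|p\|_*^2=p^TG^{-1}p$.

**Lemma 2.3:** *Let $B$ be symmetric, with $B\succeq\mu I$ and $\|B-H(0)\|\le\delta$. Then*
$$\gamma^{-1}G\preceq B\preceq G, \tag{4}$$
*and for every $x$,*
$$f\big(x-\gamma^{-1}B^{-1}g(x)\big)\le f(x)-\frac{\|g(x)\|_*^2}{2\gamma}. \tag{5}$$

**Proof:** We have $B\preceq G\preceq B+2\delta I\preceq(1+2\rho)B$, which gives (4). In particular, (4) holds for every Hessian of $f$. Put $g=g(x)$ and $d=B^{-1}g$. Then $\|d\|_G^2\le\gamma\, g^Td$ and $g^Td\ge\|g\|_*^2$. Hence
$$f(x-d/\gamma)\le f(x)-\frac{g^Td}{\gamma}+\frac{\|d\|_G^2}{2\gamma^2}\le f(x)-\frac{\|g\|_*^2}{2\gamma}.\qquad\square$$

By (4), $f$ is $\gamma^{-1}$-strongly convex in the norm $\|\cdot\|_G$. Therefore
$$\frac{\|x-x^*\|_G^2}{2\gamma}\le f(x)-f^*\le\frac\gamma2\|g(x)\|_*^2 . \tag{6}$$
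Together, (5) and (6) give the usual rate of the damped Newton method:
$$f\big(x+N(x)/\gamma\big)-f^*\le(1-\gamma^{-2})\big(f(x)-f^*\big). \tag{7}$$

## 3. The Proposed Algorithm

The algorithm couples a descent sequence with a dual averaging sequence, following Nesterov [10, 11] and Allen-Zhu and Orecchia [2]. The descent steps use Newton directions. The second sequence, which we call the anchor, is computed from gradients alone, and each of its updates is expensive. The new feature is that the anchor stays fixed during $J$ Newton steps. It is then moved by one long step, based on the gradient at the least productive of those steps.

**Algorithm 1: Combined Gradient–Newton Method with a Delayed Anchor**

**Initialization.** Choose an integer $J\ge1$. Set $k:=0$, $\varphi(z):=f(z)+\delta\|z\|^2$ and
$$\theta:=\frac1{3\gamma\sqrt J},\qquad K:=\Big\lceil\frac{12\gamma}{\sqrt J}\Big\rceil,\qquad F:=\big\lceil4\sqrt{\kappa/\rho}\,\big\rceil .$$

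**Step 1.** Begin a cycle by setting $t:=0$, $z_0:=x_k$ and $p_0:=\nabla\varphi(x_k)$.

**Step 2.** Repeat the following $J$ times. Set $y_k:=(x_k+\theta z_t)/(1+\theta)$. Let $x_{k+1}$ be a point with the least value of $f$ among
$$x_k,\qquad x_k+N(x_k),\qquad y_k+N(y_k)/\gamma ,$$
and set $k:=k+1$.

**Step 3.** Among the $J$ indices just used, select an $i$ for which $f(x_i)-f(x_{i+1})$ is smallest. Set
$$\bar y_t:=y_i,\qquad \bar g_t:=g(\bar y_t),\qquad p_{t+1}:=p_t-\sqrt J\,\bar g_t .$$

**Step 4.** Starting from $z_t$, apply $F$ accelerated gradient steps to $\varphi(z)-p_{t+1}^Tz$, with $\mu'=2\delta$ and $L'=3L$. Call the result $z_{t+1}$.

**Step 5.** Set $t:=t+1$. If $t<K$, go to Step 2. Otherwise go to Step 1.

The first candidate in Step 2 makes the method monotone. The second gives superlinear convergence, and the third gives the global rate. The matrix $G$ is never used by the algorithm.

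## 4. Global Convergence

**Theorem 4.1:** *Let $f$ satisfy (2). Every cycle of Algorithm 1 reduces $f(x_k)-f^*$ by a factor of at least two. If $J\le\rho^2$, a cycle uses at most $74\rho\sqrt J$ Newton directions, at most $259\sqrt{\kappa\rho/J}$ gradients, and $O(\rho\sqrt J)$ function values.*

**Proof:** Fix a cycle. All sums below run over $0\le t<K$. Put
$$\Delta=f(z_0)-f^*,\qquad \Sigma=\sum\|\bar g_t\|_*^2 .$$
Let $z_t^*$ minimize $\varphi(z)-p_t^Tz$, so that $z_0^*=z_0$. We estimate $\sum\bar g_t^T(\bar y_t-x^*)$ in three parts.

**1.** Since $x_k-y_k=\theta(y_k-z_t)$, convexity and (5) give
$$f(x_k)-f(x_{k+1})\ge\theta\, g(y_k)^T(y_k-z_t)+\frac{\|g(y_k)\|_*^2}{2\gamma}.$$
The decrease at the index selected in Step 3 is at most $1/J$ times the decrease over its batch. The total decrease in the cycle is at most $\Delta$. Summing over $t$ and dividing by $\theta$, we obtain
$$\sum\bar g_t^T(\bar y_t-z_t)\le\frac{\Delta}{J\theta}-\frac{\Sigma}{2\g\,\theta}\Big|_{\g=\gamma}$$
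that is,
$$\sum\bar g_t^T(\bar y_t-z_t)\le\frac{3\gamma\Delta}{\sqrt J}-\frac32\sqrt J\,\Sigma. \tag{8}$$

**2.** By (2), $G\preceq\nabla^2\varphi\preceq3G$. Thus the convex conjugate satisfies $\nabla^2\varphi^*\preceq G^{-1}$, and $\nabla\varphi^*(p_t)=z_t^*$. The nonnegative numbers $\beta_t=\varphi^*(p_t)+\varphi(x^*)-p_t^Tx^*$ therefore satisfy
$$\beta_{t+1}\le\beta_t-\sqrt J\,\bar g_t^T(z_t^*-x^*)+\frac J2\|\bar g_t\|_*^2 .$$
By (6),
$$\beta_0=\varphi(x^*)-\varphi(z_0)-\nabla\varphi(z_0)^T(x^*-z_0)\le\tfrac32\|x^*-z_0\|_G^2\le3\gamma\Delta .$$
Hence
$$\sum\bar g_t^T(z_t^*-x^*)\le\frac{3\gamma\Delta}{\sqrt J}+\frac12\sqrt J\,\Sigma. \tag{9}$$

**3.** Since $4\sqrt{2/3}>\ln24$, Theorem 2.2 shows that Step 4 reduces the gap of its objective by a factor of at least 12. At a point $z$, this gap lies between $\frac12\|z-z_{t+1}^*\|_G^2$ and $\frac32\|z-z_{t+1}^*\|_G^2$. With $\epsilon_t=\|z_t-z_t^*\|_G$, it follows that
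$$\epsilon_{t+1}\le\tfrac12\|z_t-z_{t+1}^*\|_G\le\tfrac12\big(\epsilon_t+\sqrt J\,\|\bar g_t\|_*\big).$$
As $\epsilon_0=0$, the triangle inequality in $\ell^2$ gives $\sum\epsilon_t^2\le J\Sigma$. By the Cauchy–Schwarz inequality,
$$\sum\bar g_t^T(z_t-z_t^*)\le\sqrt J\,\Sigma. \tag{10}$$

When we add (8)–(10), the terms in $\Sigma$ cancel. Convexity then gives
$$\sum\big(f(\bar y_t)-f^*\big)\le \frac{6\gamma\Delta}{\sqrt J}.$$
By (5) and monotonicity, the value of $f$ at the end of the cycle is at most every $f(\bar y_t)$. The final gap is thus at most $6\gamma\Delta/(K\sqrt J)\le\Delta/2$.

If $J\le\rho^2$, then $K\le37\rho/\sqrt J$. A cycle uses $2JK$ Newton directions, at most $3JK$ function values, and $1+K(F+1)\le7K\sqrt{\kappa/\rho}$ gradients. □

**Theorem 4.2:** *For $1\le\rho\le\kappa$ and all integers $T,S\ge0$, we have $\mathcal E(T,S)\le Ce^{-c\Phi(T,S)}$.*

**Proof:** We may assume that $\Phi>0$. If the first term of (3) is the largest, apply Theorem 2.2 to $f$. If the third is the largest, use (7).

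Suppose that the middle term, denoted by $\Phi_2$, is the largest. Put $J_*=(S/T)\sqrt{\kappa/\rho}$. Comparison with the other two terms gives $\rho\le J_*\le\rho^2$. Moreover,
$$\frac{S}{\rho\sqrt{J_*}}=\frac{T}{\sqrt{\kappa\rho/J_*}}=\Phi_2 .$$
With $J=\lfloor J_*\rfloor$, Algorithm 1 completes at least $\lfloor c\Phi_2\rfloor$ cycles within the budget. Each cycle halves the gap. □

## 5. Superlinear Convergence

The local rate follows from the standard comparison with the full Newton step.

**Theorem 5.1:** *Under (2), the sequence $\{x_k\}$ generated by Algorithm 1 either reaches $x^*$ or converges to it Q-superlinearly. The convergence is Q-quadratic if $H$ is Lipschitz continuous near $x^*$.*

**Proof:** Theorem 4.1 gives $x_k\to x^*$. Since $f(x_{k+1})\le f(x_k+N(x_k))$, we have
$$\|x_{k+1}-x^*\|\le\sqrt\kappa\,\|x_k+N(x_k)-x^*\|\le\frac{\sqrt\kappa}{\mu}\,\|x_k-x^*\|\int_0^1\big\|H(x_k)-H\big(x^*+s(x_k-x^*)\big)\big\|\,ds .$$
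The integral tends to zero. In the Lipschitz case it is $O(\|x_k-x^*\|)$. □

## 6. Optimality

**Theorem 6.1:** *There is an absolute constant $\rho_0$ such that, for $\rho_0\le\rho\le\kappa$ and all integers $T,S\ge0$,*
$$\mathcal E(T,S)\ge ce^{-C\Phi(T,S)}.$$
*This remains true if only $C^\infty$ objectives are allowed.*

We construct a quadratic consisting of a chain of links. To cross one link, a method must use either $m$ gradients or $Mr$ Newton directions, and the crossing removes a fraction $O(\sqrt{M/r})$ of the gap. Newton requests are answered with matrices close to the Hessian of the quadratic. At the end, a local perturbation turns these matrices into true Hessians.

Three ingredients are borrowed. The adaptive choice of coordinates and the use of local perturbations go back to Nemirovsky and Yudin [9]; see also [4]. Placing alternate links at opposite ends of a path comes from lower bounds in distributed optimization [3, 12]. The new ingredients are the structure of the links and Lemma 6.3.

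### 6.1. The quadratic

Fix positive integers $r,M,m,\Lambda$ with $M\le r/216^2$.

A *wire* is a vector variable $u\in\mathbb R^{3m}$. Let $e=m^{-1/2}(1,\dots,1)$. Let $\chi_j$ be $m^{-1/2}$ times the indicator of the first $m$ positions if $j$ is odd, and of the last $m$ positions if $j$ is even. Then $\|\chi_j\|=1$, $\chi_j^Te=1$ and $\|e\|^2=3$. Write $u^{(j)}=\chi_j^Tu$, and let $u_\perp$ be the component of $u$ orthogonal to $e$. Define
$$W(u)=400\,rm^2\sum_{i=1}^{3m-1}(u_{i+1}-u_i)^2 .$$
The nonzero eigenvalues of the Laplacian of this path are at most 4 and at least $4\sin^2(\pi/(6m))\ge4/(9m^2)$. Also, $u=(u^{(j)}-\chi_j^Tu_\perp)e+u_\perp$. Hence
$$177r\|u_\perp\|^2\le W(u)\le1600rm^2\|u\|^2,\qquad \|u\|^2\le6\big(u^{(j)}\big)^2+7\|u_\perp\|^2. \tag{11}$$

Let $X$ be the Euclidean space whose points consist of the wires
$$a_1,\dots,a_{\Lambda+1},\qquad w_{j,l},\qquad d_{j,s}\qquad(1\le j\le\Lambda,\ 1\le l\le M,\ 1\le s\le Mr).$$
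The $j$-th *link* is the quadratic form
$$E_j=r\Big(a_j^{(j)}-a_{j+1}^{(j)}-r^{-1/2}\sum_lw_{j,l}^{(j)}\Big)^2+\big(a_j^{(j)}\big)^2+\big(a_{j+1}^{(j)}\big)^2+\sum_l\big(w_{j,l}^{(j)}\big)^2+r\sum_s\big(d_{j,s}^{(j)}\big)^2 .$$
Define a symmetric matrix $A$ and a function $q$ on $X$ by
$$x^TAx=\sum_{\text{wires }u}W(u)+\sum_{j=1}^{\Lambda}E_j,\qquad q(x)=\tfrac12x^TAx-a_1^{(0)} .$$
Since $M\le r$, the Cauchy–Schwarz inequality gives $\sum_jE_j\le8r\|x\|^2$. Together with (11), this yields
$$\tfrac17I\preceq A\preceq1608\,rm^2I. \tag{12}$$

At *stage* $j$, the *old* wires are $a_1,\dots,a_j$ and the wires $w,d$ of links $1,\dots,j-1$. The *current* wires are $a_{j+1}$, the $w_{j,l}$ and the $d_{j,s}$. Let $X_j$ be the subspace in which only the old wires may be nonzero, and let $X_0=\{0\}$. Put
$$\Gamma_j=\min_{X_j}q-\min_Xq .$$

**Lemma 6.2:** *For $0\le j\le\Lambda$, we have $\Gamma_j\ge\exp\big(-216\,j\sqrt{M/r}\,\big)\,\Gamma_0$.*

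**Proof:** Let $j<\Lambda$. At the minimizer of $q$ on $X_j$, the derivative of $q$ vanishes on the old wires. It therefore equals $-\tau\ell_j$ for some $\tau\in\mathbb R$, where
$$\ell_0(x)=a_1^{(0)},\qquad \ell_j(x)=a_{j+1}^{(j)}+r^{-1/2}\sum_lw_{j,l}^{(j)}\quad(j\ge1).$$
Consequently,
$$\Gamma_j=\frac{\tau^2}2\max_{x\in X\setminus0}\frac{\ell_j(x)^2}{x^TAx},\qquad \Gamma_j-\Gamma_{j+1}=\frac{\tau^2}2\max_{x\in X_{j+1}\setminus0}\frac{\ell_j(x)^2}{x^TAx}. \tag{13}$$

For $x\in X_{j+1}$, we have
$$r\big(a_{j+1}^{(j+1)}\big)^2\le E_{j+1},\qquad r\big(a_{j+1}^{(j)}-a_{j+1}^{(j+1)}\big)^2\le2r\|(a_{j+1})_\perp\|^2\le W(a_{j+1}).$$
If $j\ge1$, we also have $\big(\sum_lw_{j,l}^{(j)}\big)^2\le ME_j$. The second maximum in (13) is thus at most $9M/r$.

For the first maximum, put
$$b=\big\lceil\sqrt{r/M}\,\big\rceil,\qquad \alpha_i=\max\big\{0,\ 1-|i-\max\{j,1\}|/b\big\}.$$
Consider the point with $a_i=\alpha_ie$, $w_{i,l}=\sqrt r\,(\alpha_i-\alpha_{i+1})e/M$ and $d_{i,s}=0$. At this point $\ell_j=1$, all terms $W$ vanish, and the first term of every link vanishes. At most $2b$ links are nonzero, and each is at most $2+r/(Mb^2)\le3$. The first maximum is therefore at least $1/(6b)$.

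Since $b\le2\sqrt{r/M}$, we obtain $\Gamma_{j+1}\ge(1-108\sqrt{M/r})\,\Gamma_j$. The lemma follows from $1-s\ge e^{-2s}$ for $0\le s\le\frac12$. □

### 6.2. Answering the requests

Fix a stage $j<\Lambda$. Let $\hat w_l\in X$ be the point whose wire $w_{j,l}$ equals $e$ and whose other wires vanish. Define $\hat d_s$ in the same way.

For $0\le k\le Mr$, write $k=(l-1)r+i$ with $0\le i<r$. Let $U_{j,k}$ be the span of $X_j$ and the vectors
$$\hat w_{l'}\ \ (l'<l),\qquad \hat d_s\ \ \big(s\le(l-1)r\big),\qquad \hat w_l+\hat d_s\ \ \big((l-1)r<s\le k\big).$$
For $0\le t\le m$, let $Y_{j,k,t}$ be the subspace defined by two conditions:

- only $a_{j+1}$, $w_{j,1},\dots,w_{j,M}$ and $d_{j,1},\dots,d_{j,k}$ may be nonzero;
- each of these wires is supported on the $m+t$ positions at the end where $\chi_j$ is supported.

Put $V_{j,k,t}=U_{j,k}+Y_{j,k,t}$. These spaces increase with $k$ and $t$, and $X_j\subset V_{j,k,t}\subset X_{j+1}$.

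A gradient request increases $t$ by at most one:
$$x\in V_{j,k,t},\quad t<m\quad\Longrightarrow\quad\nabla q(x)\in V_{j,k,t+1}. \tag{14}$$
Indeed, $\nabla W$ annihilates constants and extends a support by one position. The linear term and the links before $j$ involve only old wires. On the current wires, $\nabla E_j$ consists of multiples of $\chi_j$, and it vanishes on $d_{j,s}$ for $s>k$. The later links have zero gradient, because $a_{j+1}^{(j+1)}=0$.

The next lemma shows that a Newton request need only increase $k$ by one.

**Lemma 6.3:** *Let $k<Mr$ and $x\in V_{j,k,t}$. There are a point $P\in U_{j,k+1}$ and a symmetric matrix $B$ such that*
$$B(x-P)=\nabla q(x),\qquad B\succeq\tfrac17I,\qquad -163rI\preceq B-A\preceq648rI .$$

**Proof:** Write $k=(l-1)r+i$ as above, and $x=\bar x+\xi$ with $\bar x\in U_{j,k}$ and $\xi\in Y_{j,k,t}$. Define $\xi_\perp$ wire by wire. Each wire of $\xi$ is supported on at most $2m$ of its $3m$ positions, so
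$$\|\xi\|^2\le3\|\xi_\perp\|^2. \tag{15}$$

**1. Choice of $P$.** Let $(\bar y,\omega)$ minimize $q(\bar y+\omega\hat w_l)+\omega^2$ over $U_{j,k}\times\mathbb R$. Put $y=\bar y+\omega\hat w_l$ and $p=\nabla q(y)$. Then
$$p\perp U_{j,k},\qquad p^T\hat w_l=-2\omega. \tag{16}$$
We take
$$P=y+\omega\hat d_{k+1}=\bar y+\omega(\hat w_l+\hat d_{k+1})\in U_{j,k+1}.$$

**2. The size of $p$.** By (16), $p$ vanishes on the old wires. At $y$, the current wires are constant, while $a_{j+1}$ and all later wires are zero. Hence $p$ is supported on the current wires and is a multiple of $\chi_j$ on each of them. Set
$$\tau=r\Big(a_j^{(j)}-r^{-1/2}\sum_{l'}w_{j,l'}^{(j)}\Big),$$
evaluated at $y$. The multiples are
$$-\tau\ \text{ on }a_{j+1},\qquad w_{j,l'}^{(j)}-\tau/\sqrt r\ \text{ on }w_{j,l'},\qquad r\,d_{j,s}^{(j)}\ \text{ on }d_{j,s}.$$
By (16) and the form of $y$, on the wires $w$ and $d$ they equal

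- $0$ on $w_{j,l'}$ for $l'<l$, and on $d_{j,s}$ for $s\le(l-1)r$ or $s>k$;
- $-2\omega$ on $w_{j,l}$;
- $2\omega$ on each of the $i$ wires $d_{j,s}$ with $(l-1)r<s\le k$;
- $-\tau/\sqrt r$ on $w_{j,l'}$ for $l'>l$.

Thus $d_{j,s}^{(j)}=2\omega/r$ on those $i$ wires, and the definition of $U_{j,k}$ gives $w_{j,l}^{(j)}=\omega+2i\omega/r$. It follows that $\tau/\sqrt r=(3+2i/r)\,\omega$, so $\tau^2\le25r\omega^2$. Therefore
$$\|p\|^2\le\tau^2+\frac Mr\tau^2+4(i+1)\omega^2\le54r\omega^2. \tag{17}$$

**3. Choice of $B$.** Let $D$ be the symmetric matrix of the quadratic form
$$(r-1)\big(d_{j,k+1}^{(j)}\big)^2+162r\sum_{\text{current wires }u}\|u_\perp\|^2 .$$
Then $0\preceq D\preceq163rI$, and (11) gives $A-D\succeq\frac17I$.

Let $\zeta\in X$ equal $\chi_j$ on the wire $d_{j,k+1}$ and zero elsewhere. Put
$$h=x-P=(\bar x-\bar y)+\xi-\omega\hat w_l-\omega\hat d_{k+1}.$$
We have $\nabla q(P)=p+r\omega\zeta$ and $Dh=-(r-1)\omega\zeta+162r\xi_\perp$. Hence
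$$v:=\nabla q(P)+Dh=p+\omega\zeta+162r\xi_\perp .$$
By (16), $p^Th=p^T\xi+2\omega^2$. Also $\zeta^Th=-\omega$ and $\xi_\perp^Th=\|\xi_\perp\|^2$. From (15) and (17),
$$|p^T\xi|\le\sqrt{162r}\,|\omega|\,\|\xi_\perp\|\le\tfrac12\omega^2+81r\|\xi_\perp\|^2 .$$
Consequently,
$$v^Th=\omega^2+p^T\xi+162r\|\xi_\perp\|^2\ge\tfrac12\omega^2+81r\|\xi_\perp\|^2 .$$
Since $p\perp\zeta$, we also have
$$\|v\|^2\le110r\omega^2+2(162r)^2\|\xi_\perp\|^2\le648r\,v^Th .$$
Define
$$B=A-D+\frac{vv^T}{v^Th},$$
omitting the last term if $v=0$. The stated bounds on $B$ follow, and
$$Bh=Ah-Dh+v=A(x-P)+\nabla q(P)=\nabla q(x).\qquad\square$$

These matrices can be made into true Hessians without changing any other answer.

**Lemma 6.4:** *Let $Q$ be a quadratic on $\mathbb R^n$ with Hessian $\tilde A$. Let $\mathcal P$ be a finite set, with a symmetric matrix $B_x$ assigned to each $x\in\mathcal P$. For every $\eta>0$ there is $f\in C^\infty$ such that*
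$$f(x)=Q(x),\qquad\nabla f(x)=\nabla Q(x),\qquad\nabla^2f(x)=B_x\qquad(x\in\mathcal P),$$
*and every Hessian of $f$ is within $\eta$ of a convex combination of $\tilde A$ and one of the $B_x$.*

**Proof:** Choose $\sigma>0$ so that the closed balls of radius $\sigma$ about the points of $\mathcal P$ are disjoint. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $0<\nu\le1$, set
$$\lambda(s)=\psi\big(\nu\ln(\|s\|/\sigma)\big),\qquad\lambda(0)=1 .$$
This function is smooth and equals 1 near the origin. It satisfies $\|s\|\,\|\nabla\lambda(s)\|+\|s\|^2\|\nabla^2\lambda(s)\|\le C\nu$. Put
$$f(z)=Q(z)+\frac12\sum_{x\in\mathcal P}\lambda(z-x)\,(z-x)^T(B_x-\tilde A)(z-x).$$
On the ball about $x$, the Hessian of $f$ differs from $\tilde A+\lambda(z-x)(B_x-\tilde A)$ by at most $C\nu\|B_x-\tilde A\|$. Outside the balls it equals $\tilde A$. It suffices to take $\nu$ small. □

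### 6.3. Proof of Theorem 6.1

Multiplying $f$ by a positive constant changes neither $\kappa$, $\rho$, $N$ nor the relative error. We may therefore assume that $\mu=1/14$. Put
$$r=\lfloor\rho/32200\rfloor,\qquad m=\big\lfloor\sqrt{\kappa/\rho}\,\big\rfloor,\qquad\Lambda=T+S+2,\qquad \bar M=\lfloor r/216^2\rfloor .$$
Take $\rho_0$ large enough that $\bar M\ge1$. The integer $M\in[1,\bar M]$ is specified in part 3. Fix a $(T,S)$-method, and run it in dimension $n=\dim X+T+S+Z+1$.

**1. The answers.** We construct a linear isometry $R:X\to\mathbb R^n$ during the run, and put
$$Q(x)=q(R^Tx)+\tfrac12\|x-RR^Tx\|^2 .$$
We maintain a state $(j,k,t)$, initially $(1,0,0)$. At each moment, $R$ has been defined only on $V=V_{j,k,t}$.

Whenever $V$ is enlarged, we extend $R$ by mapping the new orthogonal directions to vectors orthogonal to the previous range and to all points queried so far. The dimension $n$ leaves enough room for this. Hence a point $x$ queried in state $(j,k,t)$ satisfies $R^Tx\in V_{j,k,t}$ for the final $R$, and both $R^Tx$ and $RR^Tx$ are already determined.

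The requests are answered as follows.

- For a function value, return $Q(x)$.
- For a gradient, increase $t$ by one and return $\nabla Q(x)$. By (14), this vector is determined.
- For a Newton direction, apply Lemma 6.3 to $R^Tx$, increase $k$ by one and return $RP-x$. This equals $-B_x^{-1}\nabla Q(x)$, where $B_x=RBR^T+I-RR^T$. A repeated Newton request at the same point receives the earlier answer.

As soon as $t=m$ or $k=Mr$, the state becomes $(j+1,0,0)$. Thus, at all times,
$$j\le1+\frac Tm+\frac{S}{Mr}<\Lambda .$$
At the end we treat $\hat x$ as one more query and extend $R$ to all of $X$. Then $R^T\hat x\in X_{j+1}$, and Lemma 6.2 gives
$$\frac{Q(\hat x)-\min Q}{Q(0)-\min Q}\ge e^{-2-216\Psi},\qquad \Psi=\Big(\frac Tm+\frac S{Mr}\Big)\sqrt{\frac Mr}. \tag{18}$$

**2. The objective.** Let $\mathcal P$ consist of all queried points, $0$, $\hat x$ and the minimizer of $Q$. Where no Newton direction was requested, put $B_x=\nabla^2Q$. Apply Lemma 6.4 with $\eta=1/14$. By (12) and Lemma 6.3, the resulting function $f$ satisfies
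$$\tfrac1{14}I\preceq H(x)\preceq2300\,rm^2I\preceq LI,\qquad\|H(x)-H(y)\|\le812r\le\delta .$$
Thus (2) holds. All the answers above are exact for $f$, so the method returns the same $\hat x$ when run on $f$. Moreover, $f$ and $Q$ have the same minimizer and the same minimum value. The left side of (18) is therefore the relative error of the method on $f$.

**3. The choice of $M$.** Put $M_*=Sm/(rT)$, with $M_*=\infty$ if $T=0$.

- If $M_*\le1$, take $M=1$. Then $\Psi\le2T/(m\sqrt r)$.
- If $1<M_*<\bar M$, take $M=\lceil M_*\rceil\le2M_*$. Then $\Psi\le2\sqrt{2TS}/(r\sqrt m)$.
- Otherwise take $M=\bar M$. Then $\Psi\le2S/(r^{3/2}\bar M^{1/2})\le CS/r^2$.

Since $r\ge c\rho$ and $m\ge\frac12\sqrt{\kappa/\rho}$, we have $\Psi\le C\Phi$ in every case. The theorem now follows from (18). □

### 6.4. Consequences

**Corollary 6.5:** *Let $\rho_0\le\rho\le\kappa$, and let $\varepsilon$ be below a suitable absolute constant. The least value of $T+S$ for which $\mathcal E(T,S)\le\varepsilon$ is*
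$$\Theta\big(\min\{\kappa^{1/2},\ \kappa^{1/4}\rho^{3/4},\ \rho^2\}\ln(1/\varepsilon)\big).$$
*Under the restriction $S=0$ it is $\Theta(\kappa^{1/2}\ln(1/\varepsilon))$. Under the restriction $T=0$ it is $\Theta(\rho^2\ln(1/\varepsilon))$.*

**Proof:** By Theorems 4.2 and 6.1, the condition $\Phi\ge C\ln(1/\varepsilon)$ is sufficient and $\Phi\ge c\ln(1/\varepsilon)$ is necessary. Let $\Upsilon$ be the minimum in the statement. Then $\Phi(T,S)\le3(T+S)/\Upsilon$ and $\Phi(T,T)\ge T/\Upsilon$. The two restricted cases follow directly from (3). □

Table 1 lists an optimal method for each range of $\kappa$.

**Table 1.** Optimal order of the number of calls per digit of accuracy, for $\rho\ge\rho_0$.

| Range | Calls | Optimal method |
|---|---|---|
| $\rho\le\kappa\le\rho^3$ | $\kappa^{1/2}$ | Accelerated gradient method |
| $\rho^3\le\kappa\le\rho^5$ | $\kappa^{1/4}\rho^{3/4}$ | Algorithm 1 with $J=\lfloor\sqrt{\kappa/\rho}\rfloor$ |
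| $\kappa\ge\rho^5$ | $\rho^2$ | Damped Newton method |

**Remark 6.6:** Suppose that a Newton request returns $-B^{-1}g(x)$ for some symmetric $B$ with $B\succeq\mu I$ and $\|B-H(0)\|\le\delta$, where $B$ may change between requests. Theorems 4.1 and 4.2 remain valid, since they use these directions only through Lemma 2.3. The proof of Theorem 6.1 also applies, without Lemma 6.4. For such approximate Hessians or variable preconditioners, the rate (3) is therefore optimal already on quadratic objectives.

## 7. Conclusion

Under (2), with $\rho\ge\rho_0$, we have determined the dimension-free complexity of deterministic methods built from gradients and Newton directions. Combining the two improves on the better component by a factor of order
$$\max\Big\{1,\ \min\big\{(\kappa/\rho^3)^{1/4},\ (\rho^5/\kappa)^{1/4}\big\}\Big\}.$$
Algorithm 1 attains this gain in the range where it occurs, and it retains superlinear convergence.

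The algorithm requires $\mu$, $L$ and $\delta$, and we have not tried to optimize any constants. The lower bound uses a dimension that grows with the budget, and smooth objectives whose Hessians have no prescribed Lipschitz constant. It does not settle the complexity of randomized methods, or the complexity when such a constant and the initial distance to the solution are given.
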